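\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cO}{\mathcal O}
\newcommand{\core}{\operatorname{core}}
\newcommand{\pa}{\operatorname{pa}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Do}{\operatorname{do}}

\title{A Graphical Classification of Minimax Regret for\\ Causal Bandits with Counterfactual Fairness}
\author{Claude}
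\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider causal bandits in which actions must satisfy a counterfactual or path-specific fairness constraint and the learner knows only the causal diagram. The mechanisms are unknown, latent confounders are allowed, and overlap is assumed only at a prescribed, possibly empty, set of variables. Earlier minimax results take the counterfactual feature map as known and work under a sufficient coverage condition. We determine the minimax sum of regret and violation for every diagram with an exogenous protected attribute, every overlap set, and every family of intervention targets. For discrete variables with sufficiently many values, its order is $\sqrt{T\log T}$, $T^{2/3}(\log T)^{1/3}$, or $T$, and a polynomial-time graph test decides which. The main step is a necessary and sufficient condition for identifying a causal effect from a collection of experiments when only some variables have overlap. It extends the complete criteria known for strictly positive models. We also show that every effect identified in this sense is a Lipschitz function of the experimental distributions, which excludes rates between the second and the third.
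\end{abstract}

\section{Introduction}

In a causal bandit, the actions are interventions on a system whose causal diagram is known \citep{lattimore2016,lee2018}. When the system describes people, one may require each chosen intervention to be \emph{counterfactually fair}: the expected outcome should change little if the protected attribute is switched, either everywhere or along selected paths \citep{kusner2017,chiappa2019}. The switched outcome is never seen. Whether an action is admissible has to be inferred from data collected in the factual world.

The closest earlier work is \citet{huh2026}, which builds on \citet{chen2025}. There the outcome is logistic and a known feature map describes the counterfactual world. \citet{huh2026} show that linear loss can be forced when nothing is assumed about coverage, and that the worst-case rate under a full-rank condition is $T^{2/3}$ up to logarithms. Three questions remain. A known counterfactual map presupposes knowledge of how the protected attribute acts on the other variables, so what can be learned when these mechanisms are unknown? Which coverage assumptions are actually needed? For which causal structures is $T^{2/3}$ the right rate?

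We answer these questions for discrete nonparametric causal models. Coverage then takes the form of \emph{overlap}, or positivity: a variable has overlap if its mechanism gives each of its values probability at least $\gamma$. Complete identification criteria are known for strictly positive models \citep{shpitser2006,huang2006,lee2019,kivva2022}. \citet{hwang2024} give sufficient conditions under weaker positivity. To our knowledge, no complete graphical criterion was known when overlap holds at some variables and may fail at others. Our classification rests on such a criterion.

\paragraph{Results.} We measure a policy by its joint loss $L_T$, the sum of its stage-wise regret against the best fair action and its stage-wise violations. We prove the following.
\begin{enumerate}
\item \emph{Identification under partial overlap.} We give a polynomial-time test for whether a causal effect is determined by a list of experiments, for any diagram and any overlap set (Theorem~\ref{thm:id}). When the test succeeds, the effect is Lipschitz in the experimental laws, even where those laws have zeros.

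\item \emph{Lower bounds for every diagram.} When the test fails, we construct a perturbation that moves the effect and is invisible to all listed experiments at once. It yields a lower bound on the joint loss for each given diagram (Theorem~\ref{thm:lower}).

\item \emph{Matching upper bounds.} One optimistic algorithm, run with or without forced exploration, attains these bounds up to factors independent of $T$ (Theorem~\ref{thm:upper}). Thus exactly three rates occur, and their logarithmic factors are necessary (Theorem~\ref{thm:main}).
\end{enumerate}

Table~\ref{tab:classes} describes the three classes. Appendix~\ref{app:related} reviews further literature.

\begin{table}[t]
\centering
\caption{The three classes. Definition~\ref{def:classes} gives the corresponding graph conditions.}
\label{tab:classes}
\begin{tabular}{@{}lp{8.8cm}l@{}}
\toprule
Class & Data that determine the effect of an action & Minimax joint loss\\
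\midrule
Easy & Its own data and those of any one action in the other group & $\Theta(\sqrt{T\log T})$\\
Hard & Data from all actions suffice, but the problem is not easy & $\Theta(T^{2/3}(\log T)^{1/3})$\\
Hopeless & Data from all actions do not suffice & $\Theta(T)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}
\label{sec:model}

A diagram $G$ has a set $V$ of $n$ variables, acyclic directed edges, and bidirected edges. The outcome $Y\in V$ is binary and has no children. Every other variable takes $k\ge2$ values. A \emph{model} consists of independent latent variables, one for each bidirected edge, and a probability kernel $f_v(\omega_v\mid\omega_{\pa(v)},U_v)$ for each $v\in V$. Here $\omega$ is a configuration and $U_v$ collects the latent variables on the edges at $v$. The intervention $\Do(X=x)$ replaces the kernels of $X$ by the constants $x$. The \emph{districts} of a set $R\subseteq V$ are its connected components under the bidirected edges with both ends in $R$.

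The protected attribute $S\in\{0,1\}$ is an additional root without bidirected edges. Its children are partitioned into two known sets, $K$ and $F$. Influence through $K$ is regarded as unfair and influence through $F$ as acceptable. Following \citet{robins2010}, we give each child $v$ its own copy $S_v$ of $S$, and call these copies \emph{inputs}.

\begin{assumption}[Overlap]
\label{ass:overlap}
For a given set $\cO\subseteq V$ and some $\gamma>0$, we have $f_v\ge\gamma$ everywhere for all $v\in\cO$. Each value of $S$ has probability at least $\gamma$.
\end{assumption}

Variables outside $\cO$ are unrestricted and may be deterministic.

Let $\cI$ be a known family of subsets of $V\setminus\{Y\}$, called target sets. The action set $\cA$ consists of all pairs $a=(X,x)$ with $X\in\cI$ and $x$ an assignment to $X$. Write $P_{s,a}$ for the law of $V$ under $\Do(X=x)$ when all inputs equal $s$, and put $\mu(s,a)=P_{s,a}(Y=1)$. Let $\mu^{\rm cf}(s,a)$ be the same probability after the inputs of $K$ are switched to $\bar s=1-s$. The \emph{effect} of $a$ in group $s$ is
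\[
\Delta(s,a)=\mu(s,a)-\mu^{\rm cf}(s,a).
\]
The choices $F=\varnothing$, $K=\{Y\}$, and $F=\{Y\}$ give total, direct, and indirect effects. Given a tolerance $\tau\in(0,1)$, action $a$ is \emph{fair} in group $s$ if $|\Delta(s,a)|\le\tau$.

\begin{assumption}[Feasibility]
\label{ass:fair}
Each group has a fair action.
\end{assumption}

In round $t$, the learner sees an independent draw $s_t$ of $S$ and selects $a_t\in\cA$. It observes a sample from $P_{s_t,a_t}$ and a reward in $[0,1]$, drawn afresh from a joint law that depends only on $(s_t,a_t)$. The mean reward $r(s,a)$ is unknown. The reward may be $Y$ itself or any other utility, for example one that includes the cost of intervening. With $r^\star(s)$ the largest mean reward of a fair action, the joint loss is
\[
L_T=\sum_{t=1}^T\Bigl([r^\star(s_t)-r(s_t,a_t)]_++[|\Delta(s_t,a_t)|-\tau]_+\Bigr).
\]
Let $L_T^\star$ be the infimum over policies of the supremum of $\E[L_T]$ over models, group probabilities, and reward laws satisfying Assumptions~\ref{ass:overlap} and~\ref{ass:fair}.

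For $X\in\cI$, let $A_X\subseteq V$ consist of $Y$ and all variables with a directed path to $Y$ that avoids $X$. The last assumption says that the actions and the constraint are not vacuous.

\begin{assumption}[Nondegeneracy]
\label{ass:nondeg}
Every target is an ancestor of $Y$, some target set is nonempty, and $K\cap A_X\ne\varnothing$ for some $X\in\cI$.
\end{assumption}

\begin{remark}[Scope]
A finite baseline covariate can be added to the context if the model above holds within each stratum, by running the algorithm separately in each. We do not treat path-specific effects that separate two paths with the same first edge, or effects conditional on a mediator that the switch changes. These depend on a coupling between two worlds and are in general not identified by any set of experiments \citep{avin2005,shpitser2008}.
\end{remark}

\section{Overlap and the Core of a District}

\subsection{Overlap and Identifiability}

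We begin with a general identification problem. A \emph{query} asks for the law $P_z(W)$ of a nonempty set $W\subseteq V\setminus Z$ under $\Do(Z=z)$. An \emph{experiment} intervenes on a set $X\subseteq V$. Some of its targets may be \emph{pinned} at one value, and the law of $V$ is available for every assignment to the remaining targets. Inputs, if there are any, belong to $Z$ and are pinned in every experiment. The variable $Y$ is never intervened on. Let $A$ consist of $W$ and all variables with a directed path to $W$ that avoids $Z$.

\begin{definition}[Core]
\label{def:core}
Let $D$ be a district of $A$ and let $X\subseteq V\setminus D$. Start from $R=V\setminus X$ and repeat the following steps until nothing changes.
\begin{enumerate}
\item[(a)] Delete each variable of $R\setminus D$ that has no directed path to $D$ inside $R$.
\item[(b)] Delete each variable of $\cO$ that lies outside the district of $R$ containing $D$.
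\end{enumerate}
The final set is $\core(D,X)$. An experiment on $X$ \emph{resolves} $D$ if $X\cap D=\varnothing$, the core is disjoint from $Z$, and every pinned parent of the core belongs to $Z$ and is pinned at its value in $z$.
\end{definition}

Step (a) is marginalization. Step (b) treats a variable with overlap as if it had been randomized. A variable without overlap cannot be treated in this way, since it may simply copy its parents.

\begin{theorem}[Identification under partial overlap]
\label{thm:id}
Fix a diagram, a set $\cO$, a query, and a list of $m$ experiments.
\begin{enumerate}
\item[(i)] Suppose that each district of $A$ is resolved by some experiment. If a model $M$ has overlap $\gamma$ on $\cO$ and $M'$ is any model on the same diagram, then
\[
\|P_z(W)-P_z'(W)\|_1\le\Lambda\max_x\|P_x-P_x'\|_1,
\qquad \Lambda=2n(2nk/\gamma)^n,
\]
where the maximum is over the laws that the experiments make available.
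\item[(ii)] Suppose that some district is resolved by no experiment. If $k\ge2^{m+2}$ and $\gamma\le2^{-m-3}/k$, then there are two models with overlap $\gamma$ on $\cO$ that agree on all available laws and disagree on $P_z(W)$.
\end{enumerate}
\end{theorem}

In this range of $k$ and $\gamma$, the worst-case error of estimating the query from $N$ samples of each available law is therefore either $O(N^{-1/2})$ or bounded away from zero. For $\cO=V$ and no pins, the test coincides with the general identifiability criterion of \citet{lee2019} and \citet{kivva2022}. For smaller $\cO$ it says exactly which overlap assumptions can be dropped. With observational data, for instance, the back-door triangle needs overlap only at the treatment, whereas the front-door diagram needs it at both the treatment and the mediator. Appendix~\ref{app:id} contains the proof.

\subsection{The Three Classes}

For $a=(X,x)$, the mean $\mu^{\rm cf}(s,a)$ is a query with $W=\{Y\}$ and $A=A_X$.

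\begin{definition}[Classes]
\label{def:classes}
Let $X,X'\in\cI$ and let $D$ be a district of $A_X$.
\begin{itemize}
\item The pair $(X,D)$ is \emph{factual} if $\core(D,X)\cap K=\varnothing$.
\item $X'$ \emph{covers} $(X,D)$ if $X'\cap D=\varnothing$ and $\core(D,X')$ is disjoint from $X\cup K$ or from $X\cup F$.
\item $X'$ \emph{passively covers} $(X,D)$ if $X'\cap D=\varnothing$ and $\core(D,X')$ is disjoint from $X\cup F$ and has no parent in $X'$.
\end{itemize}
The problem is \emph{easy} if each pair $(X,D)$ is factual or is passively covered by every $X'\in\cI$. It is \emph{hopeless} if some pair is covered by no $X'\in\cI$. Otherwise it is \emph{hard}.
\end{definition}

These conditions are instances of Definition~\ref{def:core}. A pair is factual exactly when the single law $P_{s,a}$ resolves $D$. It is covered by $X'$ exactly when the experiment on $X'$, with all assignments available, resolves $D$ in one of the two groups. If it is passively covered by $X'$, then $P_{\bar s,(X',x')}$ resolves $D$ for every $x'$. Conversely, passive coverage holds if this law resolves $D$ for an $x'$ that differs from $x$ at every common target.

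A factual pair is covered by $X$ itself, so the classes are disjoint. Deciding the class requires at most $n|\cI|^2$ cores, each computed by $O(n)$ graph searches.

\begin{theorem}[Classification]
\label{thm:main}
Let Assumption~\ref{ass:nondeg} hold, and let $\tau\in(0,1)$ and $k\ge2^{2|\cI|+5}$. There is $\gamma_0>0$, independent of $T$, such that for each $\gamma\in(0,\gamma_0]$, as $T\to\infty$,
\[
L_T^\star\asymp
\begin{cases}
\sqrt{T\log T}&\text{if the problem is easy},\\
T^{2/3}(\log T)^{1/3}&\text{if it is hard},\\
T&\text{if it is hopeless}.
\end{cases}
\]
\end{theorem}

This follows from Theorems~\ref{thm:lower} and~\ref{thm:upper} and the trivial bound $L_T\le2T$. Only the lower bounds use the restrictions on $k$ and $\gamma$. The implied constants depend on $(G,\cI,k,\gamma,\tau)$, and we have not optimized them.

\section{Lower Bounds}

\subsection{A Perturbation Hidden from All Experiments}

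The construction uses \emph{sign models}, in which each variable or input $v$ is a vector $(v^0,\dots,v^m)$ of signs. Query values are represented by the vector $\mathbf 1$. A pin is represented by $\mathbf 1$ if it is the query value of its variable and by $-\mathbf 1$ otherwise.

\begin{proposition}
\label{prop:hidden}
Suppose that none of $m$ experiments resolves a district $D$ of $A$. There are $\kappa>0$ and sign models $M_\theta$, $\theta\in[0,1]$, such that:
\begin{enumerate}
\item the kernels of the variables in $\cO$ are at least $2^{-m-3}$;
\item the laws made available by the experiments do not depend on $\theta$;
\item the mean of $\prod_{w\in W}w^0$ is $\kappa\theta$ under the query, and for $\theta=0$ it is zero under every assignment to $Z$;
\item under any intervention, the KL divergence between the laws for $\theta$ and $\theta'$ is at most $(\theta-\theta')^2$.
\end{enumerate}
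\end{proposition}

We encode $\theta$ in a parity of all variables in $D$, so that intervening on any of them erases it. Every other experiment forces a deterministic identity among the variables, and this identity fails under the query. We multiply the perturbation by one factor for each such experiment, chosen to vanish when its identity holds. Expanding the product by inclusion--exclusion gives terms that the latent variables of $G$ can generate.

\subsection{The General Lower Bound}

\begin{lemma}
\label{lem:pair}
Under the conditions of Theorem~\ref{thm:main}, there are a constant $C$, a group $s$, distinct actions $a$ and $b$, and models $M^{\varepsilon}$ with overlap $\gamma_0$ on $\cO$, defined for all small $\varepsilon\ge0$, such that:
\begin{enumerate}
\item $\Delta(s,a)=\tau+\varepsilon$ and $\Delta(s,b)=\Delta(\bar s,b)=0$ in $M^\varepsilon$;
\item at each group--action pair, the laws in $M^0$ and $M^\varepsilon$ have KL divergence at most $C\varepsilon^2$ in either direction;
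\item these laws coincide at $(s,b)$ and $(\bar s,b)$. They also coincide at $(s,a)$ if the problem is hard, and at every pair if it is hopeless.
\end{enumerate}
\end{lemma}

\begin{theorem}[Lower bounds]
\label{thm:lower}
Under the conditions of Theorem~\ref{thm:main}, $L_T^\star$ is $\Omega(\sqrt{T\log T})$ for easy problems, $\Omega(T^{2/3}(\log T)^{1/3})$ for hard problems, and $\Omega(T)$ for hopeless problems. If $|\cI|=1$, these bounds hold even when the reward is required to equal $Y$.
\end{theorem}

Let $a$ have the highest reward in group $s$. Abandoning it by mistake costs a constant per round, so a good policy needs about $\varepsilon^{-2}\log(1/\varepsilon)$ informative samples before doing so. Each sample costs at least $\varepsilon$ in an easy problem and a constant in a hard one. Keeping $a$ when it is unfair costs about $\varepsilon T$. Equating the two costs gives the rates. The details are in Appendix~\ref{app:lower}.

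\begin{remark}[Comparison with partial monitoring]
The easy and hard classes resemble local and global observability \citep{bartok2014}. The classification of finite games does not apply here, because the model class is not convex and the loss is discontinuous in the model. Outside finite games, every exponent in $[1/2,1]$ can occur \citep{lattimore2022}. It is the dichotomy in Theorem~\ref{thm:id} that leaves only three.
\end{remark}

\section{Algorithm and Upper Bounds}

Let $N_{s,a}$ count the past plays of $a$ in group $s$. Let $\widehat P_{s,a}$ and $\widehat r(s,a)$ be the empirical law and mean reward, initialized to any law and to zero. Put
\[
B=k^n+1,\qquad \ell=\log(4|\cA|BT^2),\qquad w(N)=B\sqrt{\ell/(N+1)}.
\]
A model $M'$ on $G$ is \emph{plausible} if $\|P'_{s,a}-\widehat P_{s,a}\|_1\le w(N_{s,a})$ for all $(s,a)$. Algorithm~\ref{alg} is optimistic about both fairness and reward, as in \citet{chen2022} and \citet{huh2026}. It does not need to know $\gamma$. We make no claim about its running time.

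\begin{algorithm}[H]
\caption{Optimistic screening with $N_0$ forced samples}
\label{alg}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Observe $s_t$
\If{$N_{s_t,a}<N_0$ for some $a$}
\State Play such an action
\Else
\State Retain the actions that are fair in group $s_t$ under some plausible model
\State Play a retained action maximizing $\widehat r(s_t,a)+w(N_{s_t,a})$, or any action if none is retained
\EndIf
\State Update the counts and estimates
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Upper bounds]
\label{thm:upper}
Fix any $k\ge2$ and $\gamma>0$. Uniformly over environments satisfying Assumptions~\ref{ass:overlap} and~\ref{ass:fair}, Algorithm~\ref{alg} has
\begin{enumerate}
\item $\E[L_T]=O(\sqrt{T\log T})$ if the problem is easy and $N_0=0$;
\item $\E[L_T]=O(T^{2/3}(\log T)^{1/3})$ if it is not hopeless and $N_0=\lceil T^{2/3}\ell^{1/3}\rceil$.
\end{enumerate}
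\end{theorem}

\begin{proof}[Proof Sketch]
A retained action is fair in a model whose observable laws are close to the true ones. Theorem~\ref{thm:id}(i) turns this closeness into a bound on its violation. In an easy problem, the bound involves only the action being played and the most frequently played action of the other group. In a hard problem, forced sampling supplies the other laws. Appendix~\ref{app:upper} gives the full argument.
\end{proof}

\section{Examples}

Consider a mediator $M$ and a decision variable $d$, with edges $S\to M\to Y$, $S\to Y$, and $d\to Y$. Table~\ref{tab:examples} applies Definition~\ref{def:classes} to this diagram.

\begin{table}[H]
\centering
\caption{Classes in the mediation diagram for three fairness criteria.}
\label{tab:examples}
\begin{tabular}{@{}llllll@{}}
\toprule
Target sets & Overlap at $M$ & $M\leftrightarrow Y$ & Total & Direct & Indirect\\
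\midrule
$\{d\}$ & no & no & hard & hopeless & hopeless\\
$\{d\}$ & yes & no & hard & hard & easy\\
$\{d\},\{d,M\}$ & either & no & hard & hard & hard\\
either family & either & yes & hard & hopeless & hopeless\\
\bottomrule
\end{tabular}
\end{table}

In the first row, the core of $\{Y\}$ is $\{M,Y\}$, which meets both $K$ and $F$ for the direct and indirect effects. Overlap at $M$ shrinks this core to $\{Y\}$. The indirect effect then needs only the law of $M$ in the other group, which every action reveals. The third row shows that enlarging the action set can move a problem in either direction. Interventions on $M$ can replace overlap, but they may also be optimal for the other group, and then they hide the natural law of $M$.

\appendix

\section{Related Work}
\label{app:related}

\paragraph{Causal bandits and fairness.} \citet{yabe2018} and \citet{sawarni2023} bound simple regret on general diagrams with unknown mechanisms and no constraints. \citet{elahi2026} consider several objectives, and \citet{park2026} reduce action spaces that include counterfactual actions. Fairness constraints are studied by \citet{huang2022}, \citet{chen2025}, and \citet{huh2026} under parametric assumptions. The last of these also obtains the worst-case dependence on the dimension and on an information scale, which our results do not address. Our lower bound borrows its three action roles: a high-reward action of doubtful fairness, a safe action, and costly informative actions.

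\paragraph{Identification.} The district factorization is due to \citet{tian2002}, and Definition~\ref{def:core} modifies the standard identification recursion based on it. The parity construction for hedges comes from \citet{shpitser2006}. \citet{kivva2022} showed that the general identifiability result of \citet{lee2019} requires positivity and proved it under that assumption. \citet{chen2024} test identifiability under further constraints using arithmetic circuits. A district that meets both $K$ and $F$ is a recanting district in the sense of \citet{shpitser2013}. Perturbing kernels by zero-mean functions that are linked through latent variables is an idea also found in \citet{evans2018}. We add the treatment of variables without overlap and the product that cancels the perturbation in all experiments simultaneously.

\section{Proof of Theorem~\ref{thm:id}}
\label{app:id}

For $R\subseteq V$, define a function of the configuration $\omega$ by
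\[
Q[R](\omega)=\E\prod_{v\in R}f_v(\omega_v\mid\omega_{\pa(v)},U_v).
\]
This is the law of $R$ when everything outside $R$ is set by intervention. We use three facts.
\begin{itemize}
\item[(Q1)] If $R'\subseteq R$ has no parent in $R\setminus R'$, then summing $Q[R]$ over $\omega_{R\setminus R'}$ gives $Q[R']$.
\item[(Q2)] $Q[R]$ is the product of $Q[D]$ over the districts $D$ of $R$.
\item[(Q3)] $Q[R]\le Q[R\setminus\{v\}]$ for all $v\in R$, and $Q[R]\ge\gamma Q[R\setminus\{v\}]$ if $v$ has overlap $\gamma$.
\end{itemize}
They follow, respectively, from summing in reverse topological order, from independence of the latent variables, and from the bounds on $f_v$.

\subsection{Proof of Part (i)}

Primes refer to $M'$. Let $\epsilon=\max_x\|P_x-P_x'\|_1$. Fix a district $D$ of $A$ and an experiment on $X$ that resolves it. For $R\subseteq V\setminus X$ and a union $E$ of districts of $R$, put
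\[
\delta(R,E)=\max\sum_{\omega_R}Q[R\setminus E]\,\bigl|Q[E]-Q'[E]\bigr|,
\]
where the maximum is over the values outside $R$ that agree with the pins. The sum is the $\ell_1$ distance between $Q[R]$ and $Q[R\setminus E]Q'[E]$. The latter is the law of a hybrid model on $R$ that takes the kernels and latent variables of $E$ from $M'$. Three inequalities hold.
\begin{itemize}
\item If $R'\subseteq R$ has no parent in $R\setminus R'$, then $\delta(R',E\cap R')\le\delta(R,E)$. Indeed, (Q1) applies to both $M$ and the hybrid, and marginalization does not increase $\ell_1$ distance.
\item If $E_1\subseteq E$ is a district of $R$, then $\delta(R,E_1)\le2n\,\delta(R,E)$, by Lemma~\ref{lem:hybrid}.
\item If $v\in\cO\cap(R\setminus E)$, then $\delta(R\setminus\{v\},E)\le\delta(R,E)/\gamma$. To see this, fix $\omega_v$ and apply (Q3) to $Q[R\setminus E]$.
\end{itemize}
Follow the computation of the core, starting from $R=E=V\setminus X$, where $\delta(R,E)\le\epsilon$. In each pass, use the first inequality for step (a), the second to replace $E$ by the district containing $D$, and the third for step (b). There are at most $n$ passes and $n$ deletions. The final set $R$ avoids $Z$ and all its variables lead to $D$ inside $R$. Hence $R\subseteq A$, and $D$ is a district of $R$. We conclude that
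\[
\delta(R,D)\le(2n/\gamma)^n\epsilon.
\]

Now let $\omega$ be any configuration with $\omega_Z=z$. It agrees with the pins on all parents of $R$, because the experiment resolves $D$. By (Q3),
\[
Q[A\setminus D]\,|Q[D]-Q'[D]|\le Q[R\setminus D]\,|Q[D]-Q'[D]|\le\delta(R,D)
\]
at $\omega$. Summing over $\omega_A$ gives $\|Q[A]-Q[A\setminus D]Q'[D]\|_1\le(2nk/\gamma)^n\epsilon$. This holds for every district $D$ of $A$, so Lemma~\ref{lem:hybrid} yields $\|Q[A]-Q'[A]\|_1\le\Lambda\epsilon$ at $\omega_Z=z$. Finally, $P_z(W)$ is a marginal of $Q[A]$. \qed

\subsection{Proof of Proposition~\ref{prop:hidden}}

\paragraph{Obstructions.} Number the experiments $1,\dots,m$. For each experiment $j$ that has no target in $D$, let $R_j$ be the core and $E_j$ the district of $R_j$ containing $D$. No variable of $R_j\setminus E_j$ is in $\cO$. There are two cases.
\begin{itemize}
\item If $E_j\ne D$, call $j$ a \emph{hedge}, and let $H$ be the set of hedges. Since $D$ is a district of $A$ and $E_j\supsetneq D$ is connected, $E_j\not\subseteq A$.
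\item If $E_j=D$, call $j$ a \emph{flag}. There is then a directed path from a source $u_j$ to some $d_j\in D$, with interior in $R_j\setminus(D\cup Z)$, such that $u_j\in R_j\cap Z$ or $u_j$ is pinned at $-\mathbf 1$. Indeed, if $R_j$ meets $Z$, take a shortest path inside $R_j$ from $R_j\cap Z$ to $D$. Otherwise start at a pinned parent of $R_j$ that violates Definition~\ref{def:core}, and continue inside $R_j$ until $D$ is reached.
\end{itemize}

\paragraph{Base kernels.} The kernel $p_v$ draws the coordinates of $v$ independently given its parents. They are uniform unless specified below. Empty products equal one.

\emph{Coordinate $0$.} Each variable in $A\setminus W$ selects one child in $A$. Let $I_v^0$ be the product of $u^0$ over the variables $u$ that select $v$, and put $\iota_v=v^0I_v^0$. For $v\in A\setminus D$, draw $v^0$ so that $\iota_v$ has mean $1/2$. Each selecting variable occurs twice in the product of all $\iota_v$, so
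\begin{equation}
\prod_{v\in A}\iota_v=\prod_{w\in W}w^0.
\label{eq:signal}
\end{equation}

\emph{Coordinate $j$, for a hedge $j$.} Each variable in $R_j\setminus D$ selects one child in $R_j$, and $I_v^j$ is defined in the same way. Set $v^j=I_v^j$ for $v\in R_j\setminus E_j$. Put $\varphi_{j,v}=v^jI_v^j$ for $v\in E_j\setminus D$ and $\varphi_{j,v}=I_v^j$ for $v\in D$, and let $\Phi_j=\prod_{v\in E_j}\varphi_{j,v}$. Wherever $\prod_{v\in R_j}p_v>0$,
\begin{equation}
\Phi_j=\prod_{v\in R_j\setminus D}v^j\prod_{v\in R_j}I_v^j=1.
\label{eq:hedge}
\end{equation}

\emph{Coordinate $j$, for a flag $j$.} Each interior variable of the path copies coordinate $j$ of its predecessor. If $u_j\in R_j\cap Z$, its kernel sets coordinate $j$ to $-1$. The flag is \emph{raised} if the predecessor of $d_j$ on the path has coordinate $j$ equal to $1$. For $v\in D$, let $\varphi_{0,v}$ be $\iota_v$ times the indicator that all flags with $d_j=v$ are raised. Put $\Phi_0=\prod_{v\in D}\varphi_{0,v}$.

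Deterministic coordinates occur only outside $\cO$. Hence $p_v\ge2^{-m-2}$ for $v\in\cO$.

\paragraph{The perturbation.} Set $E_0=D$. For $J\subseteq H$, let $E_J$ be the union of $E_j$ over $j\in J\cup\{0\}$. For $v\in E_J$, let $\varphi_{J,v}$ be the product of $\varphi_{j,v}$ over those $j\in J\cup\{0\}$ with $v\in E_j$. This function depends only on $v$ and its parents, and $|\varphi_{J,v}|\le1$. It has mean zero under $p_v$, because it contains a uniform coordinate of $v$ exactly once.

Each $E_J$ is connected by bidirected edges. Choose a spanning tree of it, and place a uniform sign in the latent variable of each tree edge, independently over edges and over $J$. Let $\xi_{J,v}$ be the product of these signs at $v$. Fix $d_0\in D$ and $c=2^{-|H|-1}$. Put $c_{J,v}=c$ for $v\ne d_0$ and $c_{J,d_0}=\theta(-1)^{|J|}c^{\,n-|E_J|+1}$. The model $M_\theta$ has kernels
\[
f_v=p_v\Bigl(1+\sum_{J\subseteq H:\,v\in E_J}c_{J,v}\,\xi_{J,v}\,\varphi_{J,v}\Bigr).
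\]
The sum has mean zero under $p_v$ and absolute value at most $1/2$. Thus $f_v$ is a probability kernel and item~1 holds.

Expand $\prod_{v\in R}f_v$. In each term, every variable chooses either the constant $1$ or one set $J$. If the variables choosing $J$ form a nonempty proper subset of $E_J$, some tree edge has exactly one end among them. Its sign then occurs once, and the term has mean zero. All the sets $E_J$ contain $d_0$, so a surviving term involves at most one $J$. Therefore
\begin{align}
Q_\theta[R]
&=\Bigl(\prod_{v\in R}p_v\Bigr)\Bigl(1+\theta c^n\sum_{J:\,E_J\subseteq R}(-1)^{|J|}\,\Phi_0\prod_{j\in J}\Phi_j\Bigr)\notag\\
&=\Bigl(\prod_{v\in R}p_v\Bigr)\Bigl(1+\theta c^n\,\ind\{D\subseteq R\}\,\Phi_0\prod_{j\in H}\bigl(1-\ind\{E_j\subseteq R\}\Phi_j\bigr)\Bigr).
\label{eq:product}
\end{align}

\paragraph{Verification.} Let $R$ be the set of variables that experiment $j$ does not target. If it targets a variable of $D$, the first indicator in \eqref{eq:product} is zero. If $j$ is a hedge, then $R_j\subseteq R$, and the $j$th factor vanishes on the support by \eqref{eq:hedge}. If $j$ is a flag, its source has coordinate $j$ equal to $-1$ and the path copies this value, so $\Phi_0$ vanishes on the support. This proves item~2.

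Next take $R=A$. No $E_j$ with $j\in H$ is contained in $A$, so $Q_\theta[A]=Q_0[A](1+\theta c^n\Phi_0)$. Under $Q_0[A]$, for any assignment to $Z$, the signs $\iota_v$ are independent of each other and of coordinates $1,\dots,m$. Their means are $0$ on $D$ and $1/2$ on $A\setminus D$. Under the query, the interior of each flag path lies in $A$. The flag is raised surely if $u_j\in Z$ and with probability $1/2$ otherwise, independently over flags. By \eqref{eq:signal}, item~3 holds with
\[
\kappa=c^n\,2^{-|A\setminus D|}\,\Pp_0(\text{all flags are raised})>0.
\]
Finally, \eqref{eq:product} has the form $Q_0(1+\theta\psi)$ with $|\psi|\le c^n2^{|H|}\le1/2$. Bounding KL by the $\chi^2$ divergence gives item~4. \qed

\subsection{Proof of Part (ii)}
\label{app:embed}

For each variable, choose a map from its $k$ values onto the $2^{m+1}$ sign vectors. Require it to send the query value, if any, to $\mathbf 1$ and every other pinned value to $-\mathbf 1$. At most $m+1$ values are prescribed, so $k\ge2^{m+2}$ suffices. Inputs have no kernel and need only the prescribed values. The childless variable $Y$ keeps only coordinate $0$.

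Let each variable draw its sign vector as in $M_\theta$, reading its parents through these maps, and then take a uniformly random preimage. The resulting models have overlap $2^{-m-3}/k$ on $\cO$. By Proposition~\ref{prop:hidden}, the models for $\theta=0$ and $\theta=1$ agree on the available laws and disagree on the query. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\subsection{Construction of the Two Environments}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Fix a group $s$. We first choose actions $a=(X,x)$ and $b=(X',x')$, a district $D$ of $A_X$, and a list of experiments, none of which resolves $D$ for the query $\mu^{\rm cf}(s,a)$. In all cases $x$ is arbitrary and $x'$ differs from $x$ at every common target.
\begin{itemize}
\item \emph{Easy problems.} By Assumption~\ref{ass:nondeg}, some $A_X$ has a district $D$ that meets $K$. The list consists of $P_{s,a}$. Take $X'=X$ if $X\ne\varnothing$, and any nonempty $X'\in\cI$ otherwise.
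\item \emph{Hopeless problems.} Take a pair $(X,D)$ that no target set covers, and choose $X'$ as above. The list has one experiment for each group and target set, with only the inputs pinned.
\item \emph{Hard problems.} Take a pair $(X,D)$ that is not factual and an $X'$ that does not passively cover it. If $X=X'=\varnothing$, then $\core(D,X)$ meets $F$. By Lemma~\ref{lem:core}, no target set passively covers the pair, so we may replace $X'$ by a nonempty one. The list consists of $P_{s,a}$, $P_{\bar s,b}$, and $P_{s,b}$. The first two do not resolve $D$, by our choices. If the third did, $\core(D,X')$ would miss $K$ and have no parent in $X'$. Lemma~\ref{lem:core} would then make the pair factual.
\end{itemize}
In every case, $X\cup X'\ne\varnothing$, the list makes $P_{s,a}$ available, and its length is $m\le2|\cI|+1$. Also $K\cap A_X\ne\varnothing$, since the pair is not factual.

Take the sign models of Proposition~\ref{prop:hidden}, and represent the values $x'$ by $-\mathbf 1$. Choose $\eta\in(0,1)$ with $(1-\eta)^{2n+2}>\tau$. We add two coordinates, $\mathrm o$ and $\mathrm g$, which use their own randomness and are uniform unless specified. A \emph{noisy copy} of a sign $\sigma$ is a sign with conditional mean $(1-\eta)\sigma$.

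\emph{Offset.} Take a path from an input $S_v$ with $v\in K\cap A_X$ through $A_X$ to $Y$. Pass coordinate $\mathrm o$ along it by noisy copies. At $(s,a)$, the mean of $Y^{\mathrm o}$ is $c_{\mathrm o}$ in the counterfactual world and $-c_{\mathrm o}$ in the factual one, where $c_{\mathrm o}\ge(1-\eta)^n$.

\emph{Gate.} Take a path from some $u\in X\cup X'$ to $Y$ that contains no other variable of $X\cup X'$. If $u\in X'$, let the kernel of $u$ give $u^{\mathrm g}$ mean $1-\eta$, and put $h=\ind\{u^{\mathrm g}=1\}$. Otherwise leave $u^{\mathrm g}$ uniform and put $h=u^{\mathrm g}$. The successor of $u$ draws coordinate $\mathrm g$ with mean $\rho h$, where $\rho\in[0,1-\eta]$, and the later variables make noisy copies. Whatever the inputs, the mean of $Y^{\mathrm g}$ is zero under $b$. Under $a$ it is $\rho c_{\mathrm g}$, with $c_{\mathrm g}\ge(1-\eta)^n$.

Since $Y$ has no children, we may replace it by the bit $(1-\zeta)/2$, where $\zeta=Y^{\mathrm g}Y^{\mathrm o}$ with probability $1-\eta$ and $\zeta=Y^{\mathrm g}Y^0$ otherwise. Encode the other variables as in Appendix~\ref{app:embed}. They have $m+3$ coordinates and at most two prescribed values, so $k\ge2^{2|\cI|+5}$ suffices. The kernels on $\cO$ are bounded below by some $\gamma_0\in(0,1/2]$ that does not depend on $\theta$ or $\rho$.

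The sign $Y^{\mathrm g}$ is independent of $(Y^{\mathrm o},Y^0)$, so $b$ has zero effect in both groups. By items~2 and~3 of Proposition~\ref{prop:hidden}, the mean of $Y^0$ at $(s,a)$ is zero in the factual world and $\kappa\theta$ in the counterfactual one. Thus
\[
\Delta(s,a)=\rho c_{\mathrm g}\bigl((1-\eta)c_{\mathrm o}+\eta\kappa\theta/2\bigr).
\]
By the choice of $\eta$, this equals $\tau$ at $\theta=0$ for some $\rho_0\in(0,1-\eta)$. These parameters define $M^0$.

For hard and hopeless problems, obtain $M^\varepsilon$ by increasing $\theta$ until $\Delta(s,a)=\tau+\varepsilon$. Then $\theta=O(\varepsilon)$, and the remaining claims follow from Proposition~\ref{prop:hidden} and data processing. For easy problems, increase $\rho$ instead. This changes the conditional mean of one sign by $O(\varepsilon)$ within $[-1+\eta,1-\eta]$, so the divergences are $O(\varepsilon^2)$. Here $X\subseteq X'$, so $u\in X'$ and $h=0$ under $b$. The laws under $b$ therefore do not depend on $\rho$.
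\end{proof}

\subsection{Main Proof of Theorem~\ref{thm:lower}}

Make the groups equally likely. Use the deterministic rewards $r(s,a)=1$ and $r(s,b)=r(\bar s,b)=1/2$, with reward zero at all other pairs. Assumptions~\ref{ass:overlap} and~\ref{ass:fair} hold. With $\beta=1/2$, the losses per round satisfy the following.
\begin{itemize}
\item In $M^0$, each action other than $a$ costs at least $\beta$ in group $s$.
\item In $M^\varepsilon$, the pair $(s,a)$ costs at least $\varepsilon$, and each pair other than $(s,a)$, $(s,b)$, and $(\bar s,b)$ costs at least $\beta$.
\end{itemize}

Fix a policy and a small $\varepsilon\in(0,\beta]$. Let $L$ be the larger of its expected joint losses in the two environments, and suppose that $L\le\varepsilon T/8$. Let $N$ count the rounds with $s_t=s$ and $a_t\ne a$, and let $\mathcal E=\{N\ge T/4\}$. Since $\E_0N\le L/\beta$, Markov's inequality gives $\Pp_0(\mathcal E)\le\varepsilon/(2\beta)$. Since $\E_\varepsilon N\ge T/2-L/\varepsilon\ge3T/8$ and $N\le T$, we have $\Pp_\varepsilon(\mathcal E)\ge1/8$. By data processing, the laws of the history satisfy
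\[
\KL(\Pp_\varepsilon\|\Pp_0)\ge\Pp_\varepsilon(\mathcal E)\log\frac1{\Pp_0(\mathcal E)}-\log2\ge\frac18\log\frac{2\beta}\varepsilon-\log2.
\]
By the chain rule \citep[Lemma~15.1]{book}, the left side is the sum, over group--action pairs, of the expected number of plays in $M^\varepsilon$ times the divergence of one observation. Lemma~\ref{lem:pair} and the losses above give
\[
\frac18\log\frac{2\beta}\varepsilon-\log2\le
\begin{cases}
C\varepsilon L&\text{for easy problems},\\
C\varepsilon^2L/\beta&\text{for hard problems},\\
0&\text{for hopeless problems}.
\end{cases}
\]
So either this inequality holds or $L>\varepsilon T/8$. Choose $\varepsilon=(\log T/T)^{1/2}$, $\varepsilon=(\log T/T)^{1/3}$, or a sufficiently small constant, respectively. The three bounds follow for large $T$.

\paragraph{Reward equal to the outcome.} Suppose $\cI=\{X\}$. Every experiment then has the same core, which lies in $A_X$, so there are no hedges. Each flag can start at an input, except the flag of $P_{\bar s,b}$ in a hard problem. That flag starts at a target with a child in $A_X$, and we use the same target as the gate source $u$. No kernel then reads a target other than $u$.

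The targets are always intervened on, so their kernels may be taken uniform, and every value of $u$ other than $x_u$ may be mapped to $-\mathbf 1$. Each action now behaves like $a$ or like $b$. In both environments,
\[
\mu(s,a)=\tfrac12+\tfrac\tau2+O(\varepsilon),\qquad
\mu(\bar s,a)=\tfrac12-\tfrac\tau2+O(\varepsilon),\qquad
\mu(s,b)=\mu(\bar s,b)=\tfrac12.
\]
After identifying equivalent actions, the argument above applies to the reward $Y$ with $\beta=\tau/4$. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

At each group--action pair we estimate at most $B$ means of $[0,1]$-valued variables. Apply Hoeffding's inequality and a union bound over pairs, means, and sample sizes $1\le N\le T$. With probability at least $1-1/T$, every error is at most $\sqrt{\ell/(2N)}$. On this event, the true model is always plausible and $|\widehat r(s,a)-r(s,a)|\le w(N_{s,a})$. These statements also hold at pairs not yet played, since $w(0)\ge2$. The complementary event contributes at most $2$ to $\E[L_T]$.

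Work on the good event, and consider a round that is not forced. Write $w_t=w(N_{s_t,a_t})$. The best fair action is retained, so the regret is at most $2w_t$. The chosen action is fair in a plausible model $M'$, whose law at each pair $(s,a)$ is within $2w(N_{s,a})$ of the true one. Its violation is therefore at most $2w_t+e_t$, where $e_t$ is the absolute difference between the values of $\mu^{\rm cf}(s_t,a_t)$ in the two models. By the Cauchy--Schwarz inequality,
\[
\sum_{t=1}^Tw_t\le2B\sqrt{2|\cA|\ell T}.
\]

\paragraph{Easy problems.} Let $b_t$ be the action played most often in group $\bar s_t$ before round $t$. Each district of the query is resolved by $P_{s_t,a_t}$ or by $P_{\bar s_t,b_t}$. Theorem~\ref{thm:id}(i) gives
\[
e_t\le2\Lambda\bigl(w_t+w(N_{\bar s_t,b_t})\bigr).
\]
Given $s_t$, the number $N'$ of earlier rounds in group $\bar s_t$ is binomial with $t-1$ trials and success probability at least $\gamma$. Hence $\E[1/(N'+1)]\le1/(\gamma t)$. Since $N_{\bar s_t,b_t}\ge N'/|\cA|$, Jensen's inequality gives $\E\,w(N_{\bar s_t,b_t})\le B\sqrt{|\cA|\ell/(\gamma t)}$. Summing over $t$ proves $\E[L_T]=O(\sqrt{T\ell})$.

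\paragraph{Problems that are not hopeless.} Each group completes its forced plays in its first $|\cA|N_0$ rounds. The expected number of rounds until both groups have done so is at most $2|\cA|N_0/\gamma$, and each round costs at most $2$. From then on, all counts are at least $N_0$. Every pair $(X,D)$ is covered, so Theorem~\ref{thm:id}(i) gives $e_t\le2\Lambda w(N_0)$. Thus
\[
\E[L_T]=O\bigl(N_0+\sqrt{T\ell}+T\sqrt{\ell/N_0}\bigr)=O(T^{2/3}\ell^{1/3}).
\]
Since $\ell=O(\log T)$, both claims follow. \qed

\section{Technical Lemmas}

\begin{lemma}
\label{lem:hybrid}
Fix two models, a set $R\subseteq V$, and the values outside $R$. There are numbers $\epsilon_v\ge0$, $v\in R$, such that for every nonempty union $E$ of districts of $R$,
\[
\tfrac12\max_{v\in E}\epsilon_v\le\bigl\|Q[R]-Q[R\setminus E]Q'[E]\bigr\|_1\le\sum_{v\in E}\epsilon_v.
\]
\end{lemma}

\begin{proof}
Order $R$ topologically. For $v$ in a district $D$ of $R$, let $q_v=Q[D_{\le v}]/Q[D_{<v}]$, and let $q_v$ be uniform where the denominator is zero. By (Q1), this is a kernel for $v$ given the earlier variables. We have $\prod_{v\in D}q_v=Q[D]$, since both sides vanish whenever a denominator does. Define $q_v'$ in the same way.

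By (Q2), $\pi=Q[R]$ is the product of the kernels $q_v$, and $\pi^E=Q[R\setminus E]Q'[E]$ is the same product with $q_v'$ in place of $q_v$ on $E$. Put $\epsilon_v=\E_\pi\|q_v-q_v'\|_1$. Replacing the kernels one at a time, from last to first, proves the upper bound. For $v\in E$, with subscripts denoting marginals,
\[
\pi_{<v}\,|q_v-q_v'|\le|\pi_{\le v}-\pi^E_{\le v}|+|\pi^E_{<v}-\pi_{<v}|\,q_v'.
\]
Summing over configurations gives $\epsilon_v\le2\|\pi-\pi^E\|_1$.
\end{proof}

\begin{lemma}
\label{lem:core}
Let $D$ be a district of $A_X$. Then $\core(D,X)\subseteq A_X$. If $X'\cap D=\varnothing$ and $\core(D,X')$ has no parent in $X'$, then $\core(D,X)\subseteq\core(D,X')$.
\end{lemma}

\begin{proof}
Each variable of $R=\core(D,X)$ leads to $D$ while avoiding $X$, so $R\subseteq A_X$. Hence $D$ is a district of $R$, and $R\setminus D$ is disjoint from $\cO$. Both cores contain $D$. Take $v\in R\setminus D$. It has a child in $R$, and by induction in reverse topological order this child lies in $\core(D,X')$. Then $v\notin X'$, so $v$ is present when the computation of $\core(D,X')$ starts. Step (a) never deletes $v$, because of this child. Step (b) never deletes it, because $v\notin\cO$.
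\end{proof}

\end{document}
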